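# Heuristic Search for m Best Paths in Near-Linear Time with Any Admissible Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the $m$ best solution paths in a finite, implicitly given graph with nonnegative real costs and out-degree at most $b$. Paths may repeat nodes. Let $N$ be the number of nodes that can be reached without the evaluation function exceeding the $m$-th best cost. Algorithm m-A\* of Dechter and Flerova is optimally efficient in the set of nodes it expands when its heuristic is consistent. However, it may expand a node $m$ times, and without consistency it may need exponentially many expansions. We present a deterministic algorithm that, for every admissible heuristic and every $0<\varepsilon\le1$, performs at most $(1+\varepsilon)N$ expansions. It returns the paths in implicit form after $\tilde O((bN+m)/\varepsilon)$ operations, a number that does not depend on the magnitude or precision of the costs. For $m=1$ it yields a variant of A\* with $O(N\log^2N)$ expansions, re-expansions included. The earlier bounds were $O(N^2)$, $O(N^{1.5})$ and, for integer costs, $O(N\log C^*)$. Under the $k$-Cycle hypothesis, the factor $1/\varepsilon$ cannot be improved polynomially by a deterministic algorithm that, like ours, expands at most $\varepsilon N$ nodes outside these $N$.

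## 1 Introduction

Dechter and Flerova [5] extended A\* to the task of finding the $m$ best solutions. Their main theorem says that the resulting algorithm, m-A\*, is optimally efficient: a correct competitor cannot avoid any node that m-A\* surely expands. The theorem has two limitations. It concerns which nodes are expanded, and not how much work is spent on them. Also, its proof assumes a consistent heuristic.

The second limitation is the harder one to address. Under consistency, later algorithms avoid repeated expansions [1, 11]. If the heuristic is only admissible, a cheaper path to an expanded node may turn up at any time, and the improvement has to be propagated. Even for $m=1$, A\* can spend a number of expansions that is exponential in the number $N$ of nodes within its final cost bound [12]. Martelli's algorithm B needs $O(N^2)$ expansions [12], and $O(N^{1.5})$ is reported for the Delay algorithm [16]. Budgeted Graph Search needs $O(N\log C^*)$ when the costs are integers and the optimal cost is $C^*$ [9]. Storing the generated arcs removes repeated calls to the successor function, but it does not remove the work of propagation.

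Our main contribution (Section 3) is an algorithm, m-CA\*, that controls both quantities for any admissible heuristic and any nonnegative real costs. It expands each node at most once, and at most $\varepsilon N$ of these nodes lie beyond the cost bound of m-A\*. It goes over the arcs of a node $O(\varepsilon^{-1}N\log^2N)$ times in total. To our knowledge this is the first near-linear bound that is independent of the costs, even for $m=1$.

With a consistent heuristic, and apart from the usual exception for ties at the final cost, the total number of expansions is within a factor $1+\varepsilon$ of that of every correct algorithm. With an inconsistent heuristic no algorithm is optimal against all correct competitors [6, 13]. There, following [9, 12], we measure against the nodes within the final cost bound.

Section 4 gives a conditional lower bound that matches the dependence on $\varepsilon$. Section 5 discusses earlier work.

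## 2 Background

The search space is a finite directed graph $G$ with out-degree at most $b$ and real arc costs $c(n,n')\ge0$. It has a start node $n_0$, which is not a goal, and a set of goal nodes, which have no outgoing arcs. A *solution* is a path from $n_0$ to a goal. As in m-A\*, paths need not be simple. We write $C_m^*$ for the cost of the $m$-th best solution, and put $C^*_m=\infty$ if there are fewer than $m$ solutions.

The heuristic $h\ge 0$ is real valued and *admissible*: $h(n)$ is at most the cost of any path from $n$ to a goal. It is *consistent* if $h(n)\le c(n,n')+h(n')$ on every arc. We do not assume consistency unless we say so.

An algorithm learns about $G$ by *expanding* a node it has already generated. This reveals the outgoing arcs and their costs, and the names, heuristic values and goal status of the successors. An expansion takes $O(b)$ time. Additions, subtractions and comparisons of costs, and comparisons of names, take unit time. Logarithms are binary, and inside $O(\cdot)$ they are read as being at least 1. The notation $\tilde O$ hides factors polylogarithmic in $bN+m$.

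For a path $\pi$ from $n_0$, let $g_\pi(n)$ be its cost up to a given occurrence of $n$. The *peak* of $\pi$ is the largest value of $g_\pi(n)+h(n)$ over its non-goal nodes. Admissibility gives
$$\operatorname{peak}(\pi)\le\operatorname{cost}(\pi)\qquad\text{for every solution }\pi. \tag{1}$$

Let $S(C)$ be the set of non-goal nodes reachable by a path of peak at most $C$. Define $S^<(C)$ in the same way with strict inequality. Then $S^<(C_m^*)$ is the set that m-A\* surely expands [5], while its treatment of the rest of $S(C_m^*)$ depends on ties.

Extending a term from [6], we call an instance *nonpathological* if it has $m$ solutions of cost at most $C^*_m$ and peak strictly below $C_m^*$. Our benchmark is
$$S_m=\begin{cases}S^<(C_m^*)&\text{if the instance is nonpathological,}\\ S(C_m^*)&\text{otherwise,}\end{cases}\qquad N=|S_m|.$$
This $N$ is never larger than the one in the abstract. The algorithm is not given $N$.

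We use one result as a subroutine.

**Eppstein's theorem [7].** *In an explicit directed graph with $v$ nodes, $e$ arcs and nonnegative costs, the $m$ shortest paths between two given nodes (all of them, if there are fewer) can be found, with their costs, in time $O(e+v\log v+m)$. The paths need not be simple. They are represented implicitly, and each can be listed in time proportional to its number of arcs.*

Several goals are handled by joining them to a common sink with arcs of cost zero.

## 3 Best-First Search with Cohorts

### 3.1 Algorithm m-CA\*

**Labels.** Every generated non-goal node has one label $(g(n),p(n))$, consisting of the cost and the peak of some path to it. Labels are compared lexicographically. Let $X$ be the set of expanded nodes. Let $G[X]$ be the graph formed by $X$, the generated goals, and the stored arcs between these nodes.

To *scan* a node $n$ in OPEN, we move it to CLOSED. If $n\notin X$, we expand it and store its arcs. We then offer each non-goal successor $n'$ the label
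$$\bigl(g',\ \max\{p(n),\,g'+h(n')\}\bigr),\qquad g'=g(n)+c(n,n').$$
The successor adopts the offer if it has no label or if the offer is strictly smaller than its label. In that case it is placed in OPEN, leaving CLOSED if necessary.

A node in OPEN is *new* if it is not in $X$, and *reopened* otherwise. With $\min\emptyset=\infty$, put
$$\ell=\min\{p(n):n\in\text{OPEN}\},\qquad \mu=\min\{p(n):n\in\text{OPEN is new}\}.$$
Both components of an offer are at least those of the scanned node's label. In particular, $\ell$ never decreases.

**Cohorts.** The algorithm has to decide how much propagation to do before it expands another node. Too much wastes time, since the next node may bring a further improvement. Too little leads to expansions outside $S_m$. We balance the two by grouping the expanded nodes into cohorts, whose members share the cost of propagation.

A *cohort* has a set of member nodes, a *threshold* $t$, and a *level* in $\{0,\dots,D-1\}$, where $D$ is a power of two. For $d\ge1$, let $w(d)$ be the largest power of two dividing $d$. The rules are as follows.

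- One cohort, the *root*, has threshold $\infty$ and is always *ready*. Any other cohort is ready when it has at least $w(d)$ members, where $d$ is its level.
- A cohort that arrives at an occupied level merges with the occupant. The members are united and the larger threshold is kept. A merger involving the root is the root.
- A cohort that arrives at level $D$ is *retired* and plays no further part.

Figure 1 gives the algorithm, whose name stands for cohort A\*. A *round* begins with each execution of step 3.

---

**Algorithm m-CA\***

**Input:** An implicit graph $G$, an admissible heuristic $h$, an integer $m\ge1$, and $0<\varepsilon\le1$.

**Output:** The $m$ best solutions (all solutions, if there are fewer), sorted by cost.

1. Set $\delta=\varepsilon/10$, $K=1$, $x^*=1$ and $X=\emptyset$. Give $n_0$ the label $(0,h(n_0))$ and place it in OPEN.
2. *(Start a phase.)* Double $K$. Set $q=\lceil(\log K)/\delta\rceil$, and let $D\ge1$ be the least power of two with $qD>K$. Discard all cohorts and create a root without members at level 0.
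3. Let $Q$ be the ready cohort of greatest level. Let $d$ be its level and $t$ its threshold.
4. Do the following $q$ times, stopping early if no node qualifies: among the nodes of OPEN with $p(n)<\min\{t,\mu\}$, scan one with the least label. The current value of $\mu$ is used each time.
5. If OPEN is empty, return the $m$ best solutions of $G[X]$.
6. If $\mu\ge t$, move $Q$ to level $d+1$ and go to step 3.
7. Otherwise, let $y$ be a new node with $p(y)=\mu$. Leave $Q$ where it is, and let a cohort with the single member $y$ and threshold $\mu$ arrive at level $d+1$.
8. *(Test.)* If $|X|+1=x^*$, compute the $m$ best solutions of $G[X]$. If there are $m$ of them and each costs at most $\ell$, return them. Otherwise the test *fails*, and $x^*$ is replaced by $\lfloor(1+\delta)x^*\rfloor+1$.
9. Scan $y$. If now $|X|=K$, go to step 2. Otherwise go to step 3.

**Fig. 1:** Algorithm m-CA\*

---

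Step 4 scans only reopened nodes. Thus all expansions occur in step 9, and no node is expanded twice.

*Example 1.* Let $n_0$ have successors $u_1,\dots,u_r$, with $c(n_0,u_i)=r-i$ and $h(u_i)=2i$. Each $u_i$ leads at no cost to the head of a common chain of $r$ nodes, whose arcs cost zero. The chain ends with an arc of cost $2r$ to the goal. All other heuristic values are zero.

A\* selects $u_1,u_2,\dots$ in this order and goes down the whole chain after each of them, for about $r^2$ scans. In m-CA\*, a cohort with $2^j$ members can pay for only $O(2^jq)$ scans before it has to wait for more members. Long traversals of the chain are therefore rare.

We will establish the following properties.

1. *Soundness and completeness:* m-CA\* returns the $m$ best solutions.
2. *Efficiency in expansions:* it expands at most $\varepsilon N$ nodes outside $S_m$.
3. *Efficiency in time:* it makes $O(\varepsilon^{-1}N\log^2N)$ scans and runs in time $\tilde O((bN+m)/\varepsilon)$.

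### 3.2 m-CA\* is Sound and Complete

A node may give up a label with a low peak for a cheaper label with a high peak. Admissibility ensures that no relevant solution is lost in this way.

**Proposition 1.** *At any time between scans, let $\pi$ be a solution with $\operatorname{cost}(\pi)\le\ell$ and $\operatorname{peak}(\pi)<\ell$. Then every non-goal node $n$ on $\pi$ is in CLOSED and has $g(n)\le g_\pi(n)$. In particular, $\pi$ lies in $G[X]$.*

*Proof.* We show by induction along $\pi$ that $n$ has a label with $g(n)\le g_\pi(n)$ and $p(n)<\ell$. Such a node is not in OPEN, so it is in CLOSED.

The label of $n_0$ is always $(0,h(n_0))$, which gives the base case. Suppose the claim holds for $n$, and let the next node $n'$ be a non-goal. Since $n$ is in CLOSED, it has been scanned with its present label. Hence $n'$ was offered a label $(g',p')$ with $g'\le g_\pi(n')$ and $p'<\ell$, and its present label is no larger than this offer.

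If $g(n')=g'$, then $p(n')\le p'<\ell$. If $g(n')<g'$, take the path that defines the label of $n'$ and continue along $\pi$. This is a solution of cost less than $\ell$, so (1) gives $p(n')<\ell$. ∎

By (1), the proposition applies to every solution of cost less than $\ell$.

**Proposition 2.** *Whenever the test in step 8 fails, $S(\ell)\subseteq S_m$.*

*Proof.* If $\ell>C_m^*$, then by Proposition 1 all solutions of cost at most $C_m^*$ lie in $G[X]$, and the test succeeds. So a failure implies $\ell\le C^*_m$.

In a nonpathological instance, Proposition 1 also supplies $m$ solutions of cost at most $\ell$ when $\ell=C_m^*$. There a failure implies $\ell<C_m^*$. ∎

**Theorem 1 (soundness and completeness).** *For every admissible heuristic, m-CA\* terminates and returns the $m$ best solutions, or all solutions if there are fewer than $m$.*

*Proof.* The root is never retired (Proposition 4 below), so step 3 can always be executed. Every round either expands a node or raises the level of a cohort. Only finitely many rounds of the second kind can occur in succession, and $G$ is finite. Hence the algorithm terminates.

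If it returns in step 5, then $\ell=\infty$, and every solution lies in $G[X]$ by Proposition 1. If it returns in step 8, the returned solutions are the best in $G[X]$ and cost at most $\ell$. By Proposition 1, every solution outside $G[X]$ costs at least $\ell$. ∎

### 3.3 m-CA\* is Nearly Optimally Efficient

We first need a measure of how far propagation has progressed below a threshold $t$.

Call a node *$t$-active* if it is in OPEN and $p(n)<t$. Let $\gamma(t)$ be the least label of a $t$-active node, or $\infty$ if there is none. Call a node of $X$ *$t$-frozen* if it is not $t$-active and its label is at most $\gamma(t)$. Finally, let
$$\kappa(t)=\begin{cases}\text{the number of $t$-frozen nodes}&\text{if some node is $t$-active,}\\ \infty&\text{otherwise.}\end{cases}$$

**Proposition 3.**

1. *If $t'\le t$, then $\kappa(t')\ge\kappa(t)$.*
2. *No scan decreases $\kappa(t)$.*
3. *Scanning a $t$-active node with the least label increases $\kappa(t)$ by at least one.*

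*Proof.* For part 1, every $t'$-active node is $t$-active. Thus $\gamma(t')\ge\gamma(t)$, and every $t$-frozen node is $t'$-frozen.

For part 2, consider a scan of a node $u$, and let $\gamma$ be the value of $\gamma(t)$ before it. An offer with peak below $t$ can be made only if $u$ was $t$-active, and such an offer is at least $\gamma$. Consequently $\gamma(t)$ does not decrease, and if no node was $t$-active, none becomes so.

A $t$-frozen node adopts only offers strictly below its own label, hence strictly below $\gamma$. These offers have peak at least $t$. So the node does not become $t$-active, and it remains $t$-frozen.

For part 3, the scanned node was not $t$-frozen, and its label is $\gamma$. After the scan it is in $X$ and in CLOSED with the same label, because it cannot adopt one of its own offers. It is now $t$-frozen. ∎

Part 1 is what allows cohorts to share work: progress made under one threshold counts for all lower thresholds.

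**Proposition 4.** *A cohort with threshold $t$ that is at level $d$, or is arriving there, satisfies $\kappa(t)\ge qd$. The root is never retired. From the moment any other cohort is retired, its members belong to $S(\ell)$.*

*Proof.* The inequality is trivial for a root at level 0. It is preserved by scans, by Proposition 3(2). It is preserved by mergers, since the merged cohort keeps one of the two thresholds. It remains to check the cohort that arrives at level $d+1$ in step 6 or 7. In both cases its threshold is the value of $\min\{t,\mu\}$ after step 4.

We claim that $\mu$ does not increase during step 4. No new node is scanned there. Suppose a new node $v$ with label $(g,p)$ adopts an offer $(g',p')$ from a scanned node $u$. Then $p(u)<\mu\le p$ and $g'+h(v)\le g+h(v)\le p$. Hence $p'\le p$, which proves the claim.

At the start of step 4, Proposition 3(1) gives $\kappa(\min\{t,\mu\})\ge qd$. By parts 3 and 1 and the claim, each scan in this step increases $\kappa(\min\{t,\mu\})$ by at least one. If the step stops early, this quantity is $\infty$. In either case it ends at $q(d+1)$ or more, as required.

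A cohort arriving at level $D$ with threshold $t$ therefore has $\kappa(t)\ge qD>K\ge|X|$. This forces $\kappa(t)=\infty$, that is, $\ell\ge t$. For the root it would mean that OPEN is empty, in which case the algorithm would have returned in step 5.

Every member of a cohort with threshold $t$ lies in $S(t)$. Indeed, this holds when the member is added in step 7, and mergers only raise its threshold. Since $\ell$ never decreases, the last assertion follows. ∎

Thus only the members of unretired cohorts can have been expanded needlessly. There are few of them.

**Proposition 5.** *At any time in the phase with parameter $K$, the cohorts at levels $0,\dots,D-1$ have at most $\delta K$ members in total.*

*Proof.* Let $P(j)$ be the number of members at levels at most $j$, and let $W(j)=w(1)+\dots+w(j)$. We show that $P(j)\le W(j)$ for all $0\le j<D$. This is true when the phase starts, and step 6 increases no $P(j)$.

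Step 7 increases $P(j)$ only for $j\ge d+1$. By the choice of $Q$, no cohort above level $d$ is ready. So before the step, each level $i>d$ holds at most $w(i)-1$ members. After the step,
$$P(j)\le W(d)+\sum_{i=d+1}^{j}(w(i)-1)+1\le W(j).$$

For each $0\le i<\log D$, exactly $D/2^{i+1}$ of the levels $1,\dots,D-1$ have $w=2^i$. Hence $W(D-1)=(D/2)\log D$, which is zero if $D=1$. If $D\ge2$, the minimality of $D$ gives $D/2\le K/q$. Since $q\ge10$, it also gives $D\le K$. Therefore $W(D-1)\le(K/q)\log K\le\delta K$. ∎

**Theorem 2 (efficiency in expansions).** *For every admissible heuristic, every $m\ge1$ and every $0<\varepsilon\le1$, m-CA\* expands no node twice and expands at most $\varepsilon N$ nodes outside $S_m$. It therefore performs at most $(1+\varepsilon)N$ expansions.*

*Proof.* The first test fails, because $X$ is then empty. Consider the last test that fails. At that moment let $Y=X\cup\{y\}$ and $x=|Y|$, and note that $x\ge K/2$.

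Every node of $Y$ has been made a member of a cohort. By Propositions 4 and 2, the members of retired cohorts lie in $S(\ell)\subseteq S_m$. Every other node of $Y$ belongs to a present cohort, or to one that was discarded at the end of an earlier phase. Proposition 5 gives
$$|Y\setminus S_m|\le\delta(K+K/2+\dots+2)<2\delta K\le4\delta x.$$
Hence $x\le N/(1-4\delta)$.

The next test would precede expansion number $\lfloor(1+\delta)x\rfloor+1$, and it does not fail. So at most $\delta x$ nodes are expanded after those of $Y$. The number of expanded nodes outside $S_m$ is thus at most
$$5\delta x\le\frac{5\delta}{1-4\delta}\,N\le\varepsilon N.\qquad∎$$

### 3.4 The Running Time of m-CA\*

**Proposition 6.** *The phase with parameter $K$ has $O(K\log K)$ rounds.*

*Proof.* At most $K$ rounds reach step 7, at most $D$ rounds move the root, and at most one round ends in step 5. Every other round moves a cohort other than the root. Charge such a round in equal shares to the members of that cohort.

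Fix a node and consider the $j$-th move for which it is charged. Including this move, its cohort has left $j$ consecutive positive levels, and it was not the root on any of these occasions. One of these levels, say $d$, is divisible by $2^{\lfloor\log j\rfloor}$, so $w(d)>j/2$. The cohort had at least $w(d)$ members when it left level $d$, and cohorts never lose members.

The $j$-th charge is therefore less than $2/j$. The total charge to one node is at most $\sum_{j\le D}2/j\le 2(1+\ln D)$. At most $K$ nodes are charged, and $D\le K$. ∎

**Theorem 3 (efficiency in time).** *For every admissible heuristic, every $m\ge 1$ and every $0<\varepsilon\le1$, m-CA\* makes $O(\varepsilon^{-1}N\log^2N)$ scans. With unit-time operations on costs, it returns the solutions in implicit form in time*
$$O\!\left(\frac{bN\log^2N\,\log(bN)+m\log N}{\varepsilon}+m\log m\right).$$

*Proof.* By Theorem 2, $|X|\le2N$ throughout, so every phase has $K\le4N$. A round makes at most $q+1=O(\varepsilon^{-1}\log K)$ scans. Summing Proposition 6 over the phases gives the bound on scans.

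Only $O(bN)$ nodes are generated, and we keep their names in a balanced search tree. We keep OPEN in a second balanced tree, ordered by $p$, in which every subtree records its least label. A third tree holds the new nodes, ordered by $p$. Each update, each evaluation of $\ell$ or $\mu$, and each selection in step 4 then takes $O(\log(bN))$ time. So a scan takes $O(b\log(bN))$ time.

For a cohort we store only its size and threshold, in an array indexed by level. The ready cohorts are kept on a stack in order of level. A round changes only the level of the top cohort and the next level, so this bookkeeping takes constant time per round.

Successive values of $x^*$ grow by a factor of more than $1+\delta$. Hence there are $O(\varepsilon^{-1}\log N)$ tests, and the sizes of $X$ at these tests sum to $O(N/\varepsilon)$. By Eppstein's theorem, a test takes $O(b|X|\log(bN)+m)$ time, and so does the return in step 5. Sorting the output takes $O(m\log m)$ time. ∎

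### 3.5 m-CA\* for Consistent Heuristics

Theorem 2 of [5] shows the following for a consistent heuristic. An algorithm that explores the graph by expansions, uses this heuristic, and is guaranteed to find the $m$ best solutions must expand every node of $S^<(C_m^*)$. Together with our Theorem 2, this gives a comparison of total numbers of expansions.

**Corollary 1.** *On a nonpathological instance with a consistent heuristic, m-CA\* performs at most $1+\varepsilon$ times as many expansions as any such algorithm.*

The corresponding factor guaranteed for m-A\* is $m$. If $\varepsilon<1/N$, then m-CA\* expands no node outside $S_m$. On these instances it then satisfies the set inclusion of [5] as well.

### 3.6 The Case of $m=1$

The literature on inconsistent heuristics usually stores no arcs and counts every scan as an expansion. Our result carries over to this setting.

**Corollary 2.** *For nonnegative real costs and any admissible heuristic, an optimal solution can be found with $O(N\log^2N)$ expansions, counting re-expansions, without storing successor lists.*

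*Proof.* Run m-CA\* with $m=1$ and $\varepsilon=1$, regenerating the successors at every scan. Let each label point to the label that produced it. Keep as incumbent the cheapest solution found by extending the label of a scanned node to a goal. In steps 5 and 8, use the incumbent in place of the best solution of $G[X]$.

By the inequality $g(n)\le g_\pi(n)$ in Proposition 1, the incumbent costs no more than any solution covered by that proposition. For $m=1$, this is all that the proofs of Proposition 2 and Theorem 1 require of $G[X]$. The bounds on distinct expansions and on scans then follow as before. ∎

## 4 The Impact of $\varepsilon$ on the Running Time

On graphs with at most $V$ nodes and bounded out-degree, take $m=1$ and $\varepsilon=V^{-\alpha}$. Then m-CA\* expands at most $V^{1-\alpha}$ nodes outside $S(C_1^*)$, and it runs in time $\tilde O(V^{1+\alpha})$. We show that a polynomially better trade-off would speed up cycle detection.

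The *$k$-Cycle hypothesis* (see [14]) states that for every $\eta>0$ there is a $k$ such that $k$-cycles in directed graphs with $e$ arcs cannot be detected in time $O(e^{2-\eta})$ on a word RAM. It is unproved, and the related APSP hypothesis was recently refuted [2]. We therefore state the result as a reduction. Section 3 does not depend on it.

**Theorem 4.** *Fix $0<\eta\le\alpha\le1$. Consider instances with at most $V$ nodes, out-degree at most two, an admissible heuristic, and integer costs and heuristic values at most $V^2$. Suppose a deterministic word-RAM algorithm $\mathcal B$, given $V$, solves every such instance optimally in time $O(V^{1+\alpha-\eta})$ while expanding at most $V^{1-\alpha}$ nodes outside $S(C^*_1)$. Then the $k$-Cycle hypothesis is false.*

*Proof.* Fix $k\ge2$ and let $e$ be large. By color-coding [3], detecting a $k$-cycle reduces to $O(\log e)$ questions of the following form: does a loopless directed graph $H$ with at most $e$ arcs and $2e$ vertices have a cycle of length at most $k$? We use one run of $\mathcal B$ to decide, for a batch of vertices named $1,\dots,r$, which of them lie on such a cycle.

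*The instance.* A *chain* is a path of $z$ nodes whose arcs cost zero. Take a copy of $H$ with all arcs of cost 2, chains $A_1,\dots,A_{r+1}$ and $Z_1,\dots,Z_r$, a start node, and a goal. Put
$$a_i=2k(r+1-i),\qquad \theta_i=2k(r+1)+i.$$
Add the following arcs:

- from $n_0$ to the head of each $A_i$, with cost $a_i$;
- from the last node of $A_i$ to $v$, with cost 2, for each arc $(i,v)$ of $H$ with $i$ in the batch;
- from $u$ to the head of $Z_j$, with cost 2, for each arc $(u,j)$ of $H$ with $j$ in the batch;
- from the last node of $A_{r+1}$ to the goal, with cost $\theta_{r+1}$.

The heuristic is $\theta_i-a_i$ at the head of $A_i$, it is $\theta_j-a_j-2k>0$ at the head of $Z_j$, and it is zero elsewhere. It is admissible: the only node with a positive value that reaches the goal is the head of $A_{r+1}$, where the value is exact. We reduce out-degrees to two by inserting binary trees with zero heuristic values, keeping the original costs on their final arcs and zero on the others.

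Suppose a path passes through $A_i$ and reaches the head of $Z_j$, following a walk of $\lambda$ arcs from $i$ to $j$ in $H$. At that point
$$g+h=\theta_j+2k(j-i)+2(\lambda-k). \tag{2}$$

There are at most $\beta e+(2r+1)z$ nodes, for an absolute integer constant $\beta$. Choose $V=2\beta e$ and $z=\lfloor V^{1-\alpha}\rfloor+1$, and use batches of size up to $\lfloor\beta e/(3z)\rfloor=\Theta(e^\alpha)$. The instance then meets the conditions of the theorem.

Say that $\mathcal B$ *finishes* a chain when it expands the last node, by which time it has expanded all $z$ nodes. On no valid instance can $\mathcal B$ finish a chain that lies wholly outside $S(C_1^*)$. Moreover, changing the outgoing arcs of nodes not yet expanded does not affect the decisions it has made so far.

*The chains $A_1,\dots,A_{r+1}$ are finished in this order.* Algorithm $\mathcal B$ must finish $A_{r+1}$ in order to generate the goal. Suppose it finishes $A_i$ while some $A_j$ with $j<i$ is unfinished. Replace the arcs leaving the last node of $A_j$ by an arc of cost $\theta_j-a_j$ to the goal. The heuristic stays admissible, the optimal cost becomes $\theta_j$, and $A_i$ lies outside $S(\theta_j)$. This is a contradiction.

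*Chain $Z_j$ is finished before $A_{j+1}$ if and only if $j$ lies on a cycle of length at most $k$.* Consider the moment at which $\mathcal B$ decides to finish the first of these two chains. None of $A_{j+1},\dots,A_{r+1}$ is finished yet, so we may delete the arcs leaving their last nodes. There are two cases to exclude.

Suppose first that $j$ lies on no such cycle, but $Z_j$ comes first. Join the last node of $A_{j+1}$ to the goal with cost $\theta_{j+1}-a_{j+1}$. The heuristic is admissible, and the optimal cost is $\theta_j+1$. Every path to $Z_j$ has either $i<j$, or $i=j$ and $\lambda>k$. By (2), its peak is at least $\theta_j+2$. So $Z_j$ lies outside $S(C_1^*)$, a contradiction.

Suppose next that $j$ lies on such a cycle, but $A_{j+1}$ comes first. Let $g^*$ be the least cost of reaching $Z_j$ after the deletions. By (2), $\theta_j-g^*$ is at least the heuristic value at the head of $Z_j$. Join the last node of $Z_j$ to the goal with cost $\theta_j-g^*$, so that the optimal cost is $\theta_j$.

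The heuristic is then admissible at the head of $Z_j$. It is admissible at the head of $A_i$ for $i\le j$, because $\theta_i\le\theta_j$. No other node with a positive value reaches the goal. Now $A_{j+1}$ lies outside $S(C_1^*)$, again a contradiction.

Observing one run of $\mathcal B$ thus settles a whole batch, in time $O(e^{1+\alpha-\eta})$ including the construction. There are $O(e^{1-\alpha})$ batches. Hence, for every fixed $k$, a $k$-cycle can be detected in time $O(e^{2-\eta}\log e)$. ∎

The case $\alpha=1$ shows that, under the hypothesis, a deterministic algorithm that never leaves $S(C_1^*)$ cannot run in truly subquadratic time for all admissible heuristics.

## 5 Earlier Work

**The $m$ best solutions.** Algorithm m-A\* and its analysis are due to Dechter and Flerova [5], and are developed further in [8]. The idea of alternating heuristic search with Eppstein's algorithm, used in step 8, comes from K\* [1], whose complexity bound assumes consistency. Lee, Katz and Sohrabi [10] revisit K\* for planning, including its handling of inconsistent heuristics, with A\* still as the underlying search.

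For consistent heuristics, BELA\* [11] already expands each node at most once and stays within $S(C_m^*)$. The novelty of Theorems 2 and 3 is that the bounds on expansions and on time hold together for all admissible heuristics.

**Inconsistent heuristics.** Processing nodes in order of $g$ below a bound on $g+h$ goes back to algorithm B [12]. Carrying the largest evaluation along a path is a form of the pathmax idea [6, 13]. Separating reopened nodes from new ones, and limiting the work on the former between expansions, is the idea of the Delay algorithm [16].

The closest result is Budgeted Graph Search [9], which searches numerically for a suitable cost limit. It makes $O(N\log C^*)$ expansions for integer costs, with $N=|S(C_1^*)|$. For real costs, its bound also depends on the smallest gaps between evaluation values. Its bound is smaller than that of Corollary 2 when the costs are integers and $\log C^*=o(\log^2N)$. However, it is not a function of $N$ alone, and the analysis does not limit the distinct expansions to $(1+\varepsilon)N$.

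**Techniques.** The use of powers of two to schedule mergers resembles the logarithmic method of Bentley and Saxe [4]. The decreasing entry costs in Section 4 adapt a device from lower bounds for partially dynamic shortest paths [14, 15].

## 6 Conclusion

For nonnegative costs and any admissible heuristic, the $m$ best solution paths can be found with at most $(1+\varepsilon)N$ expansions and $\tilde O((bN+m)/\varepsilon)$ operations, where $N$ counts the nodes within the cost bound of m-A\*. Under the $k$-Cycle hypothesis, no deterministic algorithm has a polynomially better trade-off between time and expansions beyond that bound. The results concern path-finding spaces, and do not cover AND/OR solution trees or the restriction to simple paths. We do not know whether the factor $\log^2N$ in the number of scans is necessary.
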